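# BB84 with Fixed Public Linear Codes Tolerates an 11% Error Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biham, Boyer, Boykin, Mor and Roychowdhury proved the BB84 key secret up to an error rate of 7.56%, using linear codes that the eavesdropper may know in advance. Proofs that reach 11% with linear codes hide a random code or permutation from her during the attack. We show that, for the ideal qubit protocol, this is asymptotically unnecessary. At any rate below $1-2H_2(p)$, almost every pair of matrices, published once, gives a reliable and composably secret key against all joint attacks. Explicit polynomial-time codes approach the best rate available to linear codes in this protocol, even secret random ones, and tolerate 11.2%. The reason is that deleting the test bits shifts the remaining bits unpredictably. In a variant of the protocol with no such shift, the earlier distance condition is necessary, and no fixed linear code tolerates more than 10%.

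## 1 Introduction

In the BB84 protocol [2], Alice and Bob turn a noisy, partly exposed string into a secret key in two classical steps: error correction (ECC) and privacy amplification (PA). In the security proof of Biham, Boyer, Boykin, Mor and Roychowdhury [1], each step is multiplication by a binary matrix. Those authors point out that their bound on Eve's information holds even if she knows both matrices before she attacks.

The price is a minimum-distance condition. At an allowed error rate $p_a$, every parity of the key, even combined with the announced parities, must involve about $2p_an$ of the $n$ information bits. For random linear codes this gives the rate $1-H_2(p_a)-H_2(2p_a)$ and the threshold 7.56%, also found by Mayers [3]. The reliability argument for that threshold treats the errors as independent of the code. If the code must correct every error pattern, the threshold in [1] is 5.50%.

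Shor and Preskill [4] obtained the rate $1-2H_2(p_a)$ and the threshold 11%. The authors of [1] observed that this suggests a relaxation of their distance condition, but did not find one. The later proofs for linear codes that we know of use a permutation or hash function drawn independently of the attack, as in [5,6,7]. The closest work is that of Boyer, Liss and Mor [8], who bring the method of [1] to 11% by having Alice choose random matrices and keep them secret during the transmission. Higher thresholds are known with added noise [7,9] or two-way communication [10], which we do not consider. Seedless extraction has been studied in the device-independent setting [11].

There is good reason to expect that a fixed linear code cannot reach 11%. Its uncorrectable error patterns do not depend on the data, so an adversary who knows the code can simply choose one. For this reason, classical capacity-achieving codes for oblivious adversarial errors are nonlinear [12].

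We show that the protocol of [1] nevertheless reaches 11%, unchanged and with the same fixed random linear codes. When the test bits are removed, the other bits close ranks. Eve chooses which transmitted qubits to disturb, but she cannot tell which column of the matrix each of them will meet. We call this effect the *drift*. We prove that it can replace a secret random permutation, even if only a vanishing fraction of the bits is tested.

We also exhibit a variant of the protocol that has the same sampling bound as [1] but no drift. There the distance condition is necessary, and both thresholds of [1] are exact for random linear codes. Hence no argument that uses the choice of test bits only through that sampling bound could have improved them.

Our assumptions are those of [1]: ideal qubits, secure laboratories and an authenticated classical channel. The results are asymptotic. The constants are poor, and we claim no gain at practical block lengths.

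Section 2 fixes the notation and describes the results. Section 3 reduces security to a question about a single classical string. Section 4 analyzes the drift, Section 5 completes the security proofs, and Section 6 treats the variant without drift. The longer calculations are in the appendices.

## 2 The Protocol, the Attacks, the Criteria, and the Main Results

### 2.1 The protocol

We use the used-bits protocol of [1], with $n$ information bits and $k\le n$ test bits. The protocol of [1] is the case $k=n$. Put $N=n+k$, and fix $0<p_a<1/2$. We write $|z|$ for Hamming weight and $H_2$ for binary entropy.

A *code pair* consists of an $r\times n$ matrix $P_C$ and an $m\times n$ matrix $P_{PA}$ over $\mathbb F_2$, with $m\ge1$ and all $r+m$ rows linearly independent. Let $V_r$ be the span of the rows of $P_C$, and $V_{r+m}$ the span of all the rows. The error-correcting code is $\mathcal C=V_r^\perp$. The distance parameter of [1] is
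$$\hat v=\min\{|v|:v\in V_{r+m}\setminus V_r\}.$$

1. Alice chooses uniform $i,b\in\{0,1\}^N$ and sends $|i\rangle_b$, one qubit in each of $N$ *slots*. After Bob receives the qubits she announces $b$. He measures in these bases and obtains $j=i\oplus c$.
2. Alice announces a uniform $s\in\{0,1\}^N$ of weight $n$. For any $N$-bit string $z$, let $z_I$ be the subsequence where $s=1$ and $z_T$ the subsequence where $s=0$, both **in their original order**.
3. They publish $i_T$ and $j_T$. The test passes if $p_{\rm test}=|c_T|/k\le p_a$.
4. Alice announces $\xi=i_IP_C^\top$. Her key is $a=i_IP_{PA}^\top$. Bob computes his key from $j_I$ and the public data.

In *nearest-word decoding*, used in [1], Bob applies $P_{PA}$ to the string with syndrome $\xi$ that is closest to $j_I$.

### 2.2 Attacks, secrecy and reliability

Eve knows the code pair. She applies an arbitrary unitary $U$ to all $N$ qubits and a probe, and keeps the probe.

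Let $\rho_{AE}$ be the state of Alice's key and everything Eve holds, including the public data. We restrict it to the event that the test passes, so its trace is $P[\text{pass}]$. We measure secrecy by the composable criterion [13], and reliability by the probability of disagreement:
$$\Delta=\tfrac12\|\rho_{AE}-2^{-m}\mathbb 1\otimes\rho_E\|_1,\qquad P_{\rm err}=P[\text{pass, and the keys differ}].$$

The criterion of [1] concerns $\langle \mathbf I'_{Eve}\rangle$. This is the mutual information between the key and Eve's measurement outcome, given the public data, averaged with the value 0 on aborted runs. A distribution on $2^m$ points at variation distance $t$ from uniform has entropy at least $m-(m+2)t$. Therefore
$$\langle \mathbf I'_{Eve}\rangle\le(m+2)\Delta .$$
We prove security in terms of $\Delta$, and impossibility in terms of $\langle \mathbf I'_{Eve}\rangle$.

### 2.3 The benchmark

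Let $\mathrm{Ber}_p$ be the law of a string whose bits independently equal 1 with probability $p\le1/2$. For a code pair and $e\sim\mathrm{Ber}_p$, define:

- $\epsilon_X(p)$, the least error probability in guessing $eP_{PA}^\top$ from $eP_C^\top$;
- $\epsilon_Z(p)$, the least error probability in guessing the coset $e+V_r$ from $e+V_{r+m}$.

Both are nondecreasing in $p$, since the guesser can add noise of his own. They are the bit and phase decoding errors of the associated CSS code.

Let $R_{\rm CSS}(p)$ be the supremum of the numbers $R$ for which there are code pairs with $m/n\ge R$ and arbitrarily small $\epsilon_X(p)+\epsilon_Z(p)$. It is 0 if there are none.

Random coding gives $R_{\rm CSS}(p)\ge1-2H_2(p)$. Concatenation with a repetition code does slightly better near the threshold [14,15]. With length 7, the standard hashing bound is
$$7R_{\rm CSS}(p)\ge\Big[1-H_2\Big(\tfrac{1-(1-2p)^7}{2}\Big)\Big]-H(\text{a uniform bit}\mid\text{7 noisy copies of it}).$$
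At $p=0.112$ the two terms are $0.02081$ and $0.02066$, so $R_{\rm CSS}(0.112)>0$.

### 2.4 The main results

- At rates below $1-2H_2(p_a)$, almost every code pair of suitable dimensions has $\Delta,P_{\rm err}\le e^{-\Omega(k)}$ against every attack (Theorem 1).
- Explicit fixed code pairs do the same at every rate below $R_{\rm CSS}(p_a)$. No code pairs, even secret random ones, exceed that rate (Theorem 2).
- If instead one test bit is chosen from each consecutive pair of slots, secrecy requires $\hat v>2p_an$ (Theorem 3).

The order $e^{-\Theta(k)}$ cannot be improved. If Eve keeps all the qubits and sends random ones, she passes with probability at least $2^{-k}$ and learns the key.

## 3 Eve's Attack: Information vs. Disturbance

This section is a version of the standard phase-error argument [1,4,8,16]. We include it because we need it for one fixed code pair.

### 3.1 Two strings that are independent of the test

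Expand the attack in Pauli operators:
$$U|0\rangle_E|\psi\rangle=\sum_{\alpha,\alpha'}|E_{\alpha,\alpha'}\rangle\,X^\alpha Z^{\alpha'}|\psi\rangle,\qquad\sum_{\alpha,\alpha'}\|E_{\alpha,\alpha'}\|^2=1 .$$
Let $(c,f)$ be obtained from $(\alpha,\alpha')$ by exchanging the two bits in every slot where $b=1$. Then
$$U|0\rangle_E|i\rangle_b=\sum_{c,f}(-1)^{f\cdot i}|E^b_{c,f}\rangle|i\oplus c\rangle_b,\tag{1}$$
where $E^b_{c,f}=\pm E_{\alpha,\alpha'}$ with a sign that does not depend on $i$.

Draw $(\alpha,\alpha')$ with probability $\|E_{\alpha,\alpha'}\|^2$, independently of $b$ and $s$. By Parseval's identity in $i$, the resulting $c$ has the law of the actual error string. It is independent of $s$.

The string $z$ with $z_T=c_T$ and $z_I=f_I$ is also independent of $s$. Indeed, it is the string $c$ computed with $b\oplus s$ in place of $b$, and $b\oplus s$ is uniform and independent of $s$.

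### 3.2 Bounds on Eve's information

Call $D\subseteq\{0,1\}^n$ *separated* if no two of its elements differ by a word of $V_{r+m}\setminus V_r$. For a family of sets $(D_p)_{p\le p_a}$, put
$$\omega=\max_{z\in\{0,1\}^N}P_s\big[\,|z_T|/k\le p_a\ \text{ and }\ z_I\notin D_{|z_T|/k}\big].$$

**Lemma 1.** *The following hold for every attack.*

*(a) If Bob obtains the right key whenever $c_I\in D_{p_{\rm test}}$, then $P_{\rm err}\le\omega$.*

*(b) If every $D_p$ is separated, then $\Delta\le2\sqrt\omega$.*

*Proof.* Part (a) holds because $c$ is independent of $s$.

For (b), give Eve all of $c$, which cannot decrease $\Delta$. By (1), for given $b,s,i,c$ her unnormalized probe state is $\phi=\sum_f(-1)^{f\cdot i}E^b_{c,f}$. Let $\phi'$ retain only the terms with $f_I\in D_{p_{\rm test}}$. Define $\rho'_{AE}$ like $\rho_{AE}$, with $\phi'$ in place of $\phi$.

Fix $b,s,i_T,c,\xi,a$. Then $i_I$ ranges over a coset of $V_{r+m}^\perp$. Summing $|\phi'\rangle\langle\phi'|$ over this coset removes every cross term $(f,f')$ with $f_I\oplus f'_I\notin V_{r+m}$. In the remaining terms, separation gives $f_I\oplus f'_I\in V_r$, so $(f_I\oplus f'_I)\cdot i_I$ is determined by $\xi$. The sum is thus independent of $a$, and $\rho'_{AE}=2^{-m}\mathbb 1\otimes\rho'_E$. Consequently
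$$\Delta\le\|\rho_{AE}-\rho'_{AE}\|_1\le\mathbb E_{b,s,i}\sum_{c\text{ passing}}\|\phi-\phi'\|\,(\|\phi\|+\|\phi'\|).$$

By Parseval's identity, the corresponding averaged sums of $\|\phi\|^2$ and of $\|\phi'\|^2$ are at most 1. That of $\|\phi-\phi'\|^2$ equals $P[\text{pass},\,f_I\notin D_{p_{\rm test}}]$, which is at most $\omega$ by Section 3.1. The Cauchy–Schwarz inequality finishes the proof. ∎

The lemma holds for any distribution of $s$ that is independent of $i$ and $b$.

## 4 The Drift of the Information Bits

It remains to understand the random subsequence $z_I$ of an arbitrary fixed string $z$. The proof in [1] uses only its weight. Hoeffding's inequality [17] gives, for $k\le n$,
$$P\Big[\,\big||z_I|/n-|z_T|/k\big|>\eta\Big]\le2e^{-k\eta^2/2}.\tag{2}$$

### 4.1 Eve cannot aim at individual positions

Cut the positions $1,\dots,n$ into consecutive *chunks* of length $K$, the last possibly shorter. For a real vector $\mu$, let $\bar\mu$ be obtained by averaging $\mu$ within each chunk.

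**Lemma 2 (drift).** *For every $K\ge1$ and $0<\eta<1$ there are $\ell\ge K$ and $k_0$ with the following property. Let $k_0\le k\le n$ and $W=\lfloor k/\ell\rfloor$. Cut the slots into $W$ consecutive windows whose lengths differ by at most one. Let $\nu$ list the numbers of information bits in the windows.*

*(a) Given $\nu$, the positions $1,\dots,n$ split into $W$ intervals of length at most $3n/W$. For every $z$, the restrictions of $z_I$ to these intervals are independent.*

*(b) Except with probability $e^{-W/2}$, the list $\nu$ is* good*: for every $z$, the vector $\mu=\mathbb E[z_I\mid\nu]$ satisfies $\sum_j|\mu_j-\bar\mu_j|\le\eta n$.*

The proof is in Appendix A. By (a) and McDiarmid's inequality [18], if a function $F$ of $z_I$ changes by at most 1 when one bit changes, then
$$P\big[\,|F-\mathbb E[F\mid\nu]|>tn\ \big|\ \nu\,\big]\le2e^{-2t^2W/9}.\tag{3}$$

### 4.2 Eve cannot aim at a codeword

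A linear code can contain exponentially many words that Eve would like to approach. The next lemma shows that, for almost every code, she misses all of them whichever $z$ she chooses.

**Lemma 3.** *Let $0<\tau<1/2$ and $\delta>0$. There are $\gamma>0$ and $k_0$ such that the following holds for $n\ge k_0$. Let $V\subseteq\mathbb F_2^n$ be a uniformly random subspace of a given codimension, at least $(H_2(\tau)+\delta)n$. Except with probability $2^{-\delta n/2}+2^{1-n}$ over $V$,*
$$P_s\big[\,|z_I\oplus v|\le\tau n\text{ for some }v\in V\setminus\{0\}\big]\le e^{-\gamma k}$$
*simultaneously for all $k_0\le k\le n$ and all $z\in\{0,1\}^{n+k}$.*

*Proof.* Put $q_z(v)=P_s[\,|z_I\oplus v|\le\tau n]$. The sum of $q_z(v)$ over all $v\in\mathbb F_2^n$ is the size of a Hamming ball, so
$$\sum_vq_z(v)\le2^{nH_2(\tau)}.\tag{4}$$

*Single words.* Choose $\eta$ and $K$ with $\tau+2\eta<1/2$ and
$$H_2(\tau+2\eta)+2/K\le H_2(\tau)+\delta/2.$$
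Call $v$ *exposed* if it lies within distance $(\tau+2\eta)n$ of a string that is constant on every chunk. There are at most $2^{n(H_2(\tau)+\delta/2)}$ exposed words. So, except with probability $2^{-\delta n/2}$, no nonzero word of $V$ is exposed.

Suppose $v$ is not exposed and $\nu$ is good in Lemma 2. Then
$$\mathbb E\big[\,|z_I\oplus v|\ \big|\ \nu\big]=\sum_j|v_j-\mu_j|\ge\sum_j|v_j-\bar\mu_j|-\eta n>(\tau+\eta)n .$$
The last step holds because the sum is affine in the value of $\bar\mu$ on each chunk, and so is minimized when these values are 0 or 1. By (3), for every $z$,
$$q_z(v)\le\bar q:=e^{-W/2}+2e^{-2\eta^2W/9}.\tag{5}$$

*Many words.* We use linear independence as in the list-decoding argument of Zyablov and Pinsker [19]. Let $J=\lceil6/\delta\rceil$. Let $Y_z$ be the sum of $q_z(v_1)\cdots q_z(v_J)$ over all linearly independent $J$-tuples in $V$.

A given independent tuple lies in $V$ with probability at most $2^{-J\operatorname{codim}V}$. By (4), $\mathbb EY_z\le2^{-\delta nJ}$. Markov's inequality gives
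$$P[Y_z>2^{-\delta nJ/2}]\le2^{-3n}.$$
There are fewer than $2^{2n+1}$ strings $z$ of the relevant lengths. Except with probability $2^{1-n}$, all of them therefore satisfy $Y_z\le2^{-\delta nJ/2}$.

Fix a subspace $V$ with both properties, and put $S=\sum_{v\in V\setminus\{0\}}q_z(v)$. When an independent tuple is chosen one word at a time, each choice excludes fewer than $2^J$ nonzero words of $V$. By (5), $Y_z\ge\max(S-2^J\bar q,0)^J$. Hence
$$S\le2^J\bar q+2^{-\delta n/2}.$$
This is at most $e^{-\gamma k}$ for suitable $\gamma$ and $k_0$, and $S$ bounds the probability in the lemma. ∎

### 4.3 A fixed interleaver makes the errors look independent

**Lemma 4.** *For every $L\ge1$ and $\epsilon>0$ there are $K$, $\gamma>0$ and $k_0$ with the following property. For $n\ge k_0$, one can place all but fewer than $K$ of the positions $1,\dots,n$ in an array with $L$ columns, in deterministic polynomial time, so that the following holds for all $k_0\le k\le n$ and all $z$. Except with probability $e^{-\gamma k}$, the empirical distribution of the rows of $z_I$ is within variation distance $\epsilon$ of $\mathrm{Ber}_p$ on $\{0,1\}^L$, where $p=|z_T|/k$.*

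By Lemma 2, Eve controls only the error density of each chunk. We neutralize that control by distributing the chunks along the walks of an expander, in the spirit of Alon, Edmonds and Luby [20]. The proof is in Appendix B.

## 5 Completing the Security Proof

### 5.1 Random linear codes

**Theorem 1.** *For every $p_a$ and $\delta>0$ there are $\beta>0$ and $k_0$ such that the following holds. Let $n\ge k_0$ and*
$$r\ge(H_2(p_a)+\delta)n,\qquad n-r-m\ge(H_2(p_a)+\delta)n .$$
*All but a fraction $2^{-\delta n/5}$ of the code pairs with these dimensions satisfy*
$$\Delta\le e^{-\beta k},\qquad P_{\rm err}\le e^{-\beta k}$$
*with nearest-word decoding, for every $k_0\le k\le n$ and every attack, including attacks that depend on the code pair.*

*Proof.* Choose $\tau\in(p_a,1/2)$ with $H_2(\tau)\le H_2(p_a)+\delta/2$. Each of $\mathcal C$ and $V_{r+m}$ is a uniformly random subspace, of codimension $r$ and $n-r-m$ respectively. Apply Lemma 3 to both, with $\delta/2$. The exceptional fraction is at most $2^{-\delta n/5}$ for large $n$.

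For either subspace $V$, let
$$D(V)=\{e:\ |e|\le\tau n,\text{ and }|e\oplus v|>\tau n\text{ for all }v\in V\setminus\{0\}\}.$$
By (2) and Lemma 3, the constant family $D_p=D(V)$ has
$$\omega\le2e^{-k(\tau-p_a)^2/2}+e^{-\gamma k}.$$
Nearest-word decoding corrects every error in $D(\mathcal C)$. Two elements of $D(V_{r+m})$ cannot differ by a nonzero word of $V_{r+m}$, so that set is separated. Now apply Lemma 1. ∎

Since $\delta$ is arbitrary, every rate below $1-2H_2(p_a)$ is attained. Taking $k=o(n)$ with $k\to\infty$ makes this also the rate per used qubit.

### 5.2 Explicit codes of optimal rate

We need one published construction.

**Fact.** *For every $\lambda>0$ there is $\epsilon>0$ such that, for all large $B$, one can construct in polynomial time a code pair $(Q_C,Q_{PA})$ of length $B$ with at least $(1-\lambda)B$ key bits and with $\hat v>2\epsilon B$. Moreover, for column vectors $e$ with $|e|\le\epsilon B$, one can compute $Q_{PA}e$ from $Q_Ce$ in polynomial time.*

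This says that there are explicit CSS codes of rate close to 1, with linear distance and an efficient decoder for a constant fraction of errors. Quantum Tanner codes are an example [21, Theorems 1 and 2]. Their consecutive lengths have bounded ratio, so every large $B$ is obtained by taking a bounded number of copies and adding a small fraction of zero columns.

**Theorem 2.**

*(a) Let $0<R<R_{\rm CSS}(p_a)$. There are $\beta>0$, $k_0$ and, for $n\ge k_0$, code pairs with $m\ge Rn$ such that $\Delta,P_{\rm err}\le e^{-\beta k}$ for every $k_0\le k\le n$ and every attack. The construction and Bob's decoder run in deterministic polynomial time.*

*(b) Suppose $k\to\infty$, and a sequence of code pairs has $\langle \mathbf I'_{Eve}\rangle\to0$ and $P_{\rm err}\to0$ against all attacks. Then $\limsup m/n\le R_{\rm CSS}(p_a)$. This remains true if the code pair is drawn at random, independently of the other data, and announced only after the transmission.*

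*Proof of (a).* Choose $R'<R_{\rm CSS}(p_a)$ and $\lambda>0$ with $(1-\lambda)R'>R$, and take $\epsilon$ from the Fact. Fix an inner code pair $(P^0_C,P^0_{PA})$ of constant length $L$, with at least $R'L$ key bits and with $\epsilon_X(p_a),\epsilon_Z(p_a)\le\epsilon/2$.

Use Lemma 4, with accuracy $\epsilon/2$, to arrange $i_I$ in a $B\times L$ array $x$. The unplaced bits are ignored. Define
$$\xi=\big(x(P^0_C)^\top,\ Q_C\,x(P^0_{PA})^\top\big),\qquad a=Q_{PA}\,x(P^0_{PA})^\top .$$
The words of $V_{r+m}$ are then the arrays
$$M_1P^0_C+(Q_C^\top M_2+Q_{PA}^\top M_3)P^0_{PA}.\tag{6}$$
The binary matrices $M_1,M_2,M_3$ are determined by the word, so this is a code pair. The word lies in $V_r$ exactly when $M_3=0$. For large $n$ we have $m\ge(1-\lambda)R'(n-K)\ge Rn$.

For $p\le p_a$, let $X_p$ and $Z_p$ be the sets of $L$-bit errors on which the optimal guesses of Section 2.3 for the inner pair are correct. Each has $\mathrm{Ber}_p$-probability at least $1-\epsilon/2$. Let $D^X_p$ consist of the strings with at most $\epsilon B$ rows outside $X_p$, and define $D^Z_p$ likewise. By Lemma 4, both families have $\omega\le e^{-\gamma k}$.

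*Reliability.* Regard $c_I\in D^X_{p_{\rm test}}$ as an array, and put $y=c_I(P^0_{PA})^\top$. From $\xi$ and $j_I$, Bob obtains $c_I(P^0_C)^\top$ and $Q_Cy$. Guessing row by row gives him an array $\hat y$ that differs from $y$ in at most $\epsilon B$ rows. He applies the decoder of the Fact to each column of $Q_C(y\oplus\hat y)$. This yields $Q_{PA}(y\oplus\hat y)$, hence $Q_{PA}y$, and hence $a$.

*Secrecy.* Suppose two elements of $D^Z_p$ differ by the word (6). In all but $2\epsilon B$ rows, both lie in $Z_p$, which is separated for the inner pair. The corresponding rows of $Q_C^\top M_2+Q_{PA}^\top M_3$ therefore vanish. Every column of this matrix has weight at most $2\epsilon B$, so the distance of the outer pair forces $M_3=0$. Thus $D^Z_p$ is separated, and Lemma 1 completes the proof. ∎

In particular, fixed explicit linear codes give a positive rate at $p_a=11.2\%$.

### 5.3 No linear code does better

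**Lemma 5.** *For each $p\le1/2$ there is a transformation $U$, independent of the code pair, under which $c\sim\mathrm{Ber}_p$ and the following holds. For every code pair and every decoder, with a suitable final measurement by Eve,*
$$P_{\rm err}\ge P[\text{pass}]\,\epsilon_X(p),\qquad\langle \mathbf I'_{Eve}\rangle\ge\tfrac12P[\text{pass}]\,\epsilon_Z(p)^2 .$$

The proof, in Appendix C, does not use the distribution of $s$.

*Proof of Theorem 2(b).* Take $p=p_a$, so that $P[\text{pass}]\to1/2$. By Lemma 5, $\epsilon_X(p_a)+\epsilon_Z(p_a)^2\to0$, on average over the code pair if it is random. Hence there are code pairs of the same dimensions whose two errors tend to zero. The claim follows from the definition of $R_{\rm CSS}$. ∎

*Remark.* Both conditions in Theorem 1 are sharp. If $r\le(H_2(p_a)-\delta)n$, the leftover hash lemma shows that the first $r+1$ parities of $e\sim\mathrm{Ber}_{p_a}$ are nearly uniform for almost all code pairs. Then $\epsilon_X(p_a)\ge1/2-o(1)$. If $n-r-m\le(H_2(p_a)-\delta)n$, the same argument for $V_{r+m}^\perp\subset V_r^\perp$ gives $\epsilon_Z(p_a)\ge1/2-o(1)$.

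## 6 Without the Drift, the Distance Condition Is Necessary

In the *paired protocol*, $k=n$, and one slot of each pair $\{2t-1,2t\}$ is chosen for the test, independently and uniformly. The $t$-th information bit now always comes from the $t$-th pair.

The string $s$ still has $n$ bits of entropy. Moreover, $|z_I|-|z_T|$ is a sum of $n$ independent centered terms in $[-1,1]$, so
$$P\big[\,|z_I|-|z_T|\ge\epsilon n\big]\le e^{-n\epsilon^2/2}.\tag{7}$$
This is exactly the sampling bound used in [1].

To cover all codes, and not only random ones, we need an upper bound on $\hat v$.

**Lemma 6.** *For every code pair and $0<p\le1/2$,*
$$\hat v/n\le\tfrac12-\sqrt{p(1-p)}+\epsilon_X(p)/p .$$

The proof, in Appendix D, adapts the test-function argument behind Tietäväinen's covering-radius bound [22] and the semicircle law of [23].

**Theorem 3.** *Consider the paired protocol with a code pair known to Eve.*

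*(a) If $\hat v\ge2(p_a+\epsilon)n$ with $\epsilon>0$, then $\Delta\le2e^{-n\epsilon^2/4}$ for every attack. If $\hat v\le2p_an$, some attack has $\langle \mathbf I'_{Eve}\rangle\ge1/2$.*

*(b) Let $p_a<1/4$, $\delta>0$ and $m\to\infty$, and choose the code pair uniformly. The following hold with probability tending to 1.*

- *If $n-r-m\le(H_2(2p_a)-\delta)n$, then some attack has $\langle \mathbf I'_{Eve}\rangle\ge1/2$.*
- *If $r\le(H_2(2p_a)-\delta)n$, then some attack has $P_{\rm err}\ge1/2$ under nearest-word decoding.*

*(c) Let $p_a>1/10$ and let $n$ be large. For every code pair and every decoder, some attack has $\langle \mathbf I'_{Eve}\rangle\ge1/2$ or $P_{\rm err}\ge(p_a-1/10)/10$.*

*Proof.* (a) The set $\{e:|e|<\hat v/2\}$ is separated, so the first claim follows from (7) and Lemma 1.

For the second, take $v\in V_{r+m}\setminus V_r$ of weight $\hat v$. Eve keeps both qubits of every pair in the support of $v$, and sends maximally mixed qubits instead. The number of test errors is binomial with parameters $\hat v$ and $1/2$, so she passes with probability at least $1/2$. After hearing $b$ and $s$ she learns $v\cdot i_I$. Together with $\xi$, this determines a nonzero parity of the key.

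(b) Consider a random subspace of codimension at most $(H_2(2p_a)-\delta)n$. Its expected number of nonzero words of weight at most $2p_an-2$ is exponentially large. The membership events of distinct nonzero words are not positively correlated. By Chebyshev's inequality, such a word exists with probability tending to 1.

Apply this to $V_{r+m}$. Given $V_{r+m}$, a chosen nonzero word of it lies in $V_r$ with probability at most $2^{-m}$. So (a) gives the first claim.

For the second claim, take such a word $u\in\mathcal C$. Eve applies $XZ$, which flips the bit in either basis, to both qubits of $\lfloor|u|/2\rfloor+1\le p_an$ pairs in the support of $u$. The test passes, and $i_I\oplus u$ is closer to $j_I$ than $i_I$ is. Bob thus decodes to $i_I\oplus u'$, for some nonzero $u'\in\mathcal C$ chosen without reference to $P_{PA}$. Over the choice of $P_{PA}$, the keys agree with probability at most $2^{-m}$. Markov's inequality gives the claim.

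(c) By (a), we may assume $\hat v>2p_an$. Lemma 6 with $p=1/10$ then gives $\epsilon_X(1/10)>(p_a-1/10)/5$. The attack of Lemma 5 with $p=1/10$ passes with probability at least $1/2$ for large $n$. ∎

Table 1 collects the thresholds for a positive key rate. The values 5.50% and 7.56% solve $2H_2(2p)=1$ and $H_2(p)+H_2(2p)=1$. They are attained by the Gilbert–Varshamov argument of [1], and Theorem 3(b) shows that they are exact.

| Fixed public code pairs | Paired protocol | Protocol of [1] |
|---|---|---|
| Random, secret and reliable with nearest-word decoding | 5.50% | 11.00% |
| Random with $r\ge nH_2(p_a)$, secrecy only | 7.56% | 11.00% |
| Best possible, secret and reliable | at most 10% | at least 11.2% |

*Table 1. Error thresholds without and with the drift.*

## 7 Summary

In the protocol of [1], fixing and publishing the linear codes costs nothing in asymptotic key rate. Almost all codes approach the Shor–Preskill rate, and explicit codes approach the best rate of any linear code. The paired protocol shows that this depends on the renumbering of the information bits. Without it, the distance condition of [1] is the right one.

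Two questions remain open. Our proof for random codes needs more independence than two-universal hashing provides, so it does not cover a fixed Toeplitz matrix. We also do not know the finite-size cost of publishing the codes.

## References

[1] E. Biham, M. Boyer, P. O. Boykin, T. Mor, V. Roychowdhury, A proof of the security of quantum key distribution, *J. Cryptology* 19 (2006), 381–439.

[2] C. H. Bennett, G. Brassard, Quantum cryptography: public key distribution and coin tossing, *Proc. IEEE Int. Conf. on Computers, Systems and Signal Processing* (1984).

[3] D. Mayers, Unconditional security in quantum cryptography, *J. ACM* 48 (2001).

[4] P. W. Shor, J. Preskill, Simple proof of security of the BB84 quantum key distribution protocol, *Phys. Rev. Lett.* 85 (2000), 441.

[5] M. Hamada, Reliability of Calderbank–Shor–Steane codes and security of quantum key distribution, quant-ph/0308029.

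[6] S. Watanabe, R. Matsumoto, T. Uyematsu, Noise tolerance of the BB84 protocol with random privacy amplification, quant-ph/0412070.

[7] R. Renner, N. Gisin, B. Kraus, An information-theoretic security proof for QKD protocols, quant-ph/0502064.

[8] M. Boyer, R. Liss, T. Mor, Composable security of generalized BB84 protocols against general attacks, arXiv:2208.12154.

[9] G. Smith, J. M. Renes, J. A. Smolin, Structured codes improve the Bennett–Brassard-84 quantum key rate, quant-ph/0607018.

[10] D. Gottesman, H.-K. Lo, Proof of security of quantum key distribution with two-way classical communications, quant-ph/0105121.

[11] C. Foreman, L. Masanes, Seedless extractors for device-independent quantum cryptography, *Quantum* 9 (2025).

[12] V. Guruswami, A. Smith, Optimal-rate code constructions for computationally simple channels, arXiv:1004.4017.

[13] C. Portmann, R. Renner, Security in quantum cryptography, arXiv:2102.00021.

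[14] D. P. DiVincenzo, P. W. Shor, J. A. Smolin, Quantum-channel capacity of very noisy channels, *Phys. Rev. A* 57 (1998), 830.

[15] J. Fern, K. B. Whaley, Lower bounds on the nonzero capacity of Pauli channels, *Phys. Rev. A* 78 (2008), 062335.

[16] M. Koashi, Simple security proof of quantum key distribution based on complementarity, *New J. Phys.* 11 (2009), 045018.

[17] W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* 58 (1963).

[18] C. McDiarmid, On the method of bounded differences, *Surveys in Combinatorics* (1989).

[19] V. V. Zyablov, M. S. Pinsker, List concatenated decoding, *Probl. Inf. Transm.* 17 (1981).

[20] N. Alon, J. Edmonds, M. Luby, Linear time erasure codes with nearly optimal recovery, *FOCS* (1995).

[21] A. Leverrier, G. Zémor, Efficient decoding up to a constant fraction of the code length for asymptotically good quantum codes, arXiv:2206.07571.

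[22] A. Tietäväinen, An upper bound on the covering radius as a function of the dual distance, *IEEE Trans. Inf. Theory* 36 (1990).

[23] S. P. Jordan et al., Optimization by decoded quantum interferometry, arXiv:2408.08292.

[24] V. A. Vatutin, V. G. Mikhailov, Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles, *Theory Probab. Appl.* 27 (1982).

[25] N. Alon, Explicit expanders of every degree and size, *Combinatorica* 41 (2021).

## Appendix A. A Proof of Lemma 2

Take $\ell\ge(34K/\eta)^3$, and put $\zeta=\ell^{-1/3}$. For $k\ge\ell$, every window has a length $\Lambda$ with
$$2\ell\le\lfloor N\ell/k\rfloor\le\Lambda\le3n/W.$$
Given $\nu$, the information slots of different windows are independent uniform subsets of the prescribed sizes. Each window fills a fixed interval of positions. This proves (a).

**Most windows are regular.** Call a window *regular* if its number $\kappa$ of test slots satisfies $\ell/2\le\kappa\le3\Lambda/4$.

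Suppose first that each slot is tested independently, with probability $k/N\le1/2$. The mean of $\kappa$ lies between $\ell-1$ and $\Lambda/2$. By the Chernoff bounds, a window is irregular with probability at most $e^{-\ell/12}$. The probability of more than $\zeta W$ irregular windows is thus at most
$$2^We^{-\ell\zeta W/12}\le e^{-W}.$$
The actual distribution of $s$ is obtained by conditioning on exactly $k$ test slots, an event of probability at least $1/\sqrt{8k}$. For large $k$, the bound becomes $\sqrt{8k}\,e^{-W}\le e^{-W/2}$.

We now show that every $\nu$ with at most $\zeta W$ irregular windows is good.

**The mean varies slowly in a regular window.** Number the slots of the window $t=1,\dots,\Lambda$. Let $w(t,j)$ be the probability that slot $t$ is the window's $j$-th information slot. In this local numbering, $\mu_j=\sum_tz_tw(t,j)$, and so
$$\sum_j|\mu_{j+1}-\mu_j|\le\sum_t\sum_j|w(t,j+1)-w(t,j)|.\tag{8}$$

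Given that slot $t$ is an information slot, the number $t-j$ of earlier test slots is hypergeometric. With $\theta=(t-1)/(\Lambda-1)$, its variance is
$$\sigma^2=\kappa\,\theta(1-\theta)\,\frac{\Lambda-1-\kappa}{\Lambda-2}.$$
A hypergeometric variable is distributed as a sum of independent Bernoulli variables [24]. It is therefore unimodal, and its characteristic function has modulus at most $e^{-2\sigma^2u^2/\pi^2}$ for $|u|\le\pi$. Fourier inversion bounds each of its point probabilities by $1/\sigma$. By unimodality, the inner sum in (8) is at most $2\min(1,1/\sigma)$.

If $\zeta\le\theta\le1-\zeta$, then
$$\sigma^2\ge\frac\ell2\cdot\frac\zeta2\cdot\frac15=\frac1{20\zeta^2},$$
so the inner sum is at most $9\zeta$. There are at most $3\zeta\Lambda$ other slots. Hence (8) is at most $15\zeta\Lambda$.

**Summing over the windows.** Consider $\sum_{j<n}|\mu_{j+1}-\mu_j|$ over the whole string. Regular windows contribute at most $30\zeta n$, irregular windows at most $3\zeta n$, and the boundaries between intervals at most $W\le\zeta n$. Each $|\mu_j-\bar\mu_j|$ is bounded by the total variation of $\mu$ within its chunk. Therefore
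$$\sum_j|\mu_j-\bar\mu_j|\le34K\zeta n\le\eta n.\qquad∎$$

## Appendix B. A Proof of Lemma 4

**The array.** We may assume $\epsilon<1$. Put $\eta=\epsilon/(9L^22^L)$.

There is a constant $d$ such that, for all large $M$, one can construct in polynomial time a $d$-regular graph on $M$ vertices whose transition matrix $G$ satisfies $\|G-\Pi\|\le\eta$ [25]. Here $\Pi$ is the projection onto the constant vectors.

Let $K=Ld^{L-1}$ and $M=\lfloor n/K\rfloor$, and identify the vertices with the full chunks. The array has one row for each of the $B=Md^{L-1}$ walks $(u_1,\dots,u_L)$. Its $h$-th cell receives a position from chunk $u_h$. Each chunk is requested exactly $K$ times, so each of its positions can be used exactly once. For large $n$, $B\ge n/(2L)$.

Apply Lemma 2 with $K$ and $\eta$, and condition on a good $\nu$.

**Few rows contain dependent entries.** Let $\alpha_t$ be the fraction of full chunks that meet the $t$-th interval. Since $W\le M$, we have $\sum_t\alpha_t\le2$. Also $\alpha_t\le8/W\le\eta$ for large $k$.

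By the spectral bound, two specified steps of a random walk both fall among these chunks with probability at most $\alpha_t^2+\eta\alpha_t\le2\eta\alpha_t$. Summing over intervals and pairs of steps, at most a fraction $2L^2\eta$ of the rows contain two positions from one interval. In every other row the entries of $z_I$ are independent.

**The frequency of a pattern.** Fix $e\in\{0,1\}^L$, and let $F_e$ be the fraction of rows equal to $e$. Put $g_h(x)=x$ if $e_h=1$, and $g_h(x)=1-x$ otherwise.

1. By the preceding paragraph, $\mathbb E[F_e\mid\nu]$ is within $2L^2\eta$ of the average of $\prod_hg_h(\mu_{j_h})$ over the rows $(j_1,\dots,j_L)$.
2. Replacing $\mu$ by $\bar\mu$ changes this average by at most $\eta n/B\le2L\eta$.
3. The new average is $M^{-1}\mathbf 1^\top\Gamma_1G\Gamma_2G\cdots G\Gamma_L\mathbf 1$, where $\Gamma_h$ is diagonal with entries $g_h(\bar\mu_u)\in[0,1]$. Replacing each $G$ by $\Pi$ changes it by at most $L\eta$. The result is $\mathrm{Ber}_{\bar p}(e)$, where $\bar p$ is the mean of $\mu$ over the placed positions.
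4. By (3), $|F_e-\mathbb E[F_e\mid\nu]|\le\eta$ except with probability $e^{-\Omega(k)}$.

Finally, $\bar p$ is within $K/n\le\eta$ of $\mathbb E[\,|z_I|/n\mid\nu]$. By (3) and (2), we have $|\bar p-p|\le3\eta$ except with overall probability $e^{-\Omega(k)}$. In that case $|\mathrm{Ber}_{\bar p}(e)-\mathrm{Ber}_p(e)|\le3L\eta$.

Altogether, $|F_e-\mathrm{Ber}_p(e)|\le9L^2\eta=2^{-L}\epsilon$. A union bound over the $2^L$ patterns and the event that $\nu$ is not good completes the proof. ∎

## Appendix C. A Proof of Lemma 5

Eve uses the usual independent attack,
$$|E_{\alpha,\alpha'}\rangle=\sqrt{\mathrm{Ber}_p(\alpha)\mathrm{Ber}_p(\alpha')}\;|\alpha,\alpha'\rangle .$$
Then $c\sim\mathrm{Ber}_p$ independently of $i$, and the test is independent of the information slots.

**Bob's error.** The string $j_I$ is independent of $c_I$. Given $j_I$, knowing $\xi$ is equivalent to knowing $c_IP_C^\top$, and finding $a$ is equivalent to finding $c_IP_{PA}^\top$. This gives the first inequality.

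**Eve's information.** By (1), once she knows $b$ and $s$, Eve holds the state
$$\sum_l(-1)^{l\cdot i_I}\sqrt{\mathrm{Ber}_p(l)}\,|l\rangle.$$
She measures the coset of $l$ modulo $V_{r+m}$, obtaining $l_0+V_{r+m}$. For $u\in\mathbb F_2^m$, let $\pi_u$ be the conditional probability of the subcoset $l_0+uP_{PA}+V_r$. Up to a global sign, her state is now
$$\sum_u(-1)^{u\cdot a}\sqrt{\pi_u}\,|u\rangle,$$
where the orthonormal vectors $|u\rangle$ are determined by $l_0$ and $\xi$. The average of $1-\max_u\pi_u$ over her outcome is $\epsilon_Z(p)$.

She sorts the labels by decreasing $\pi_u$ and groups them into consecutive pairs $\{u,u'\}$. She then measures in the basis $(|u\rangle\pm|u'\rangle)/\sqrt2$. The pair she obtains is independent of $a$. The sign equals $(-1)^{(u\oplus u')\cdot a}$ with probability
$$\frac12+\sum_{\{u,u'\}}\sqrt{\pi_u\pi_{u'}}\ \ge\ \frac12+\sum_{\{u,u'\}}\min(\pi_u,\pi_{u'})\ \ge\ \frac12+\frac{1-\max_u\pi_u}2 .$$
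Given the public data, the key is uniform. By Fano's inequality, her information on every passing run is at least
$$1-H_2\Big(\frac{1-\epsilon_Z(p)}2\Big)\ge\frac{\epsilon_Z(p)^2}2.\qquad∎$$

## Appendix D. A Proof of Lemma 6

Let $v$ be a row of $P_{PA}$, and write $\epsilon=\epsilon_X(p)$. Let $P(\sigma)$ be the distribution of the syndrome $\sigma(e)=eP_C^\top$ for $e\sim\mathrm{Ber}_p$. There is a guess $g(\sigma)\in\{\pm1\}$ for $(-1)^{v\cdot e}$ that errs with probability at most $\epsilon$. Define the unit vector
$$\psi(e)=\sqrt{P(\sigma(e))/|\mathcal C|}\;g(\sigma(e))\,(-1)^{v\cdot e}.$$
Its Fourier transform $\hat\psi$ is supported on $v+V_r$, where every word has weight at least $\hat v$. Writing $1_j$ for the $j$-th unit string,
$$\sum_{j=1}^n\sum_e\psi(e)\psi(e\oplus1_j)=\sum_w\hat\psi(w)^2(n-2|w|)\le n-2\hat v.\tag{9}$$

Put $h_j=\sigma(1_j)$. The $j$-th term on the left of (9) is
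$$\sum_\sigma\sqrt{P(\sigma)P(\sigma\oplus h_j)}\;g(\sigma)g(\sigma\oplus h_j)(-1)^{v_j}.$$
By the Cauchy–Schwarz inequality, this sum without the signs is at least
$$\sum_e\sqrt{\mathrm{Ber}_p(e)\mathrm{Ber}_p(e\oplus1_j)}=2\sqrt{p(1-p)}.$$

Let $\Sigma$ be the set of syndromes whose sign is negative. If $\sigma(e)\in\Sigma$, the guess is wrong on $e$ or on $e\oplus1_j$. Hence
$$P(\Sigma)\le\epsilon+\frac{1-p}{p}\,\epsilon=\frac\epsilon p.$$
The set $\Sigma$ is invariant under adding $h_j$, so its terms have total absolute value at most $P(\Sigma)$. Each of the $n$ terms in (9) is therefore at least $2\sqrt{p(1-p)}-2\epsilon/p$, which proves the lemma. ∎
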